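# OPTIMAL DESIGNS FOR NONPARAMETRIC REGRESSION WITH DERIVATIVE DATA

Claude

*Autonomous unpublished manuscript*

A function in a Hölder ball on the $d$-dimensional cube is to be estimated in $L_2$ from all its derivatives of prescribed orders, observed at $n$ points with Gaussian errors. The minimax risk is determined, uniformly in the error variances, for space-filling designs, for the best fixed design and for the best sequential design. The bounds agree up to constants, or up to a power of $\log n$ in borderline cases. Space-filling designs can lose a power of $n$, and the best rates are attained by placing the points on a hierarchy of line segments. If the noise is not below the discretization error of a grid, independent sampling from an unknown, nearly uniform density has the rate of a grid up to a factor $n^{o(1)}$.

*AMS subject classifications.* Primary 62G08, 62K05; secondary 41A25, 65D32.

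*Key words and phrases.* Nonparametric regression, derivative data, optimal design, optimal recovery, rates of convergence.

## 0. Introduction

Suppose an unknown function $f$ on $[0,1]^d$ is observed at $n$ design points through

$$
(0.1)\qquad y_{ij}=D^jf(t_i)+\sigma_j\varepsilon_{ij},\qquad 1\le i\le n,\quad j\in\mathcal J .
$$

Here $D^jf$ is the vector of all partial derivatives of order $j$, $\mathcal J$ is a given set of orders, and the $\varepsilon_{ij}$ are independent standard normal vectors. We take $f$ in a ball of the Hölder space $C^s$, $s>\max\mathcal J$, and measure error in $L_2$.

Cox [6] studied such data by passing to a continuous problem, with the points replaced by their limiting density and the errors by white noise. That passage erases the geometry of the design. We determine the rates of the discrete problem itself, and they turn out to depend on this geometry. Two cases will serve as illustrations.

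EXAMPLE 0.1 (A function and one order of derivatives). Let $\mathcal J=\{0,p\}$, with $\sigma_0,\sigma_p>0$ fixed. Function values alone give mean squared error $n^{-2s/(2s+d)}$ [17]. For $d=1$ and sufficiently smooth $f$, it was found in [6] that the derivative data improve this to $n^{-1}$. The continuous problem suggests in general that $d$ should be replaced by $(d-2p)_+$.

EXAMPLE 0.2 (Derivatives only). Let $\mathcal J=\{p\}$, $p\ge1$, and estimate $f$ modulo polynomials of degree less than $p$. For $p=1$ this is the recovery of a surface from slopes, or of a potential from forces. Exact data, $\sigma_p=0$, are allowed.

The role of the design is easiest to see with exact gradients. On a grid of spacing $h=n^{-1/d}$, a function with slope $h^{s-1}$ can be bent so that its gradient vanishes at every grid point. The error is therefore at least of order $n^{-(s-1)/d}$, whereas function values would give $n^{-s/d}$.

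Now proceed as a surveyor would. Divide the cube into cubes of side $\ell$, and in each put about $N=n\ell^d$ points on a few segments. Integration along the segments gives differences of $f$ with error $\ell^sN^{-(s-1)}$. This is at most $n^{-s/d}$ as soon as $s-1\ge s/d$, and combining the scales $\ell$ recovers $f$.

In general the design enters through a term $\ell^sN^{-a_j}$, where $a_j$ is as follows.

| Design | $a_j$ |
|---|---|
| Any space-filling design | $(s-j)/d$ |
| Best fixed design | $s-j$ |
| Best randomized or sequential design | $s-j+1/2$ |
| Independent points, unknown density | $(s-j)/d$ |

Theorem 1.2 gives upper and lower bounds for each row. For the first three rows they match up to constants at all noise levels, apart from logarithms in borderline cases. For the last they match up to $n^{o(1)}$ when $\sigma_j\ge n^{-(s-j)/d}$.

For instance, take Example 0.1 with $d=3$, $p=1$ and $s=4/3$. The mean squared error is of order $n^{-8/17}$ without the gradients, $n^{-8/15}$ on any space-filling design, and $n^{-8/11}$ on a network of segments.

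The closest earlier work is that of Cox [6] and of Hall and Yatchew [10]. The latter obtain dimension reduction from mixed partial derivatives at random points, with a density that is either uniform or has more than $d$ derivatives. Rates for kernel methods with derivative data appear in [7] and [4]. Computer experiments with derivatives customarily use designs that spread out the points [13]. Asymptotic equivalence with white noise [5, 14] requires more than $d/2$ derivatives of each observed quantity at a fixed noise level. Rates uniform in the noise level were found for function values alone in [8]. We know of no earlier determination of the best rate over designs for (0.1) when $d>1$ and derivatives are observed.

Several ideas are borrowed. The exponents in the table are Bakhvalov's quadrature exponents [2], and we adapt his lower bound argument. The allocation of points over scales follows the multilevel method of [11]. Robins and Ritov [15] showed, for a scalar functional, that the benefit of randomization can depend on knowing its law. Lower bounds that correlate the design with the regression function appear in [16]; see [1] for recent work on rough designs.

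Section 1 states the theorem and Section 2 constructs the designs and estimators. Sections 3–5 prove the lower bounds. The obstacle there is that derivative data cannot be perturbed one small cell at a time, since they must remain the derivatives of a function. Section 6 returns to the examples.

## 1. The rates

Let $r=\lceil s\rceil-1$ and

$$
\|f\|_{C^s}=\max_{j\le r}\sup|D^jf|+\sup_{x\ne y}\frac{|D^rf(x)-D^rf(y)|}{|x-y|^{s-r}} .
$$

ASSUMPTION 1.1. (a) $f$ lies in $\mathcal F=\{f:\|f\|_{C^s}\le1\}$, where $s>0$, and $n\ge3$.

(b) $\mathcal J$ is a nonempty subset of $\{0,\dots,r\}$ with least element $j_0$, and $0\le\sigma_j<\infty$. The $\sigma_j$ are known and may depend on $n$.

(c) The loss is $\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]^d$ modulo polynomials of degree less than $j_0$. This is the ordinary $L_2$ norm when $0\in\mathcal J$.

A *fixed* design is any nonrandom list $t_1,\dots,t_n$. It is *space-filling*, with constant $M$, if every point of the cube is within $Mn^{-1/d}$ of a design point and no ball of radius $n^{-1/d}$ contains more than $M$ design points. Grids and quasi-uniform sets are examples.

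In a *sequential* design, $t_i$ may depend on the earlier observations and on an independent randomization. This includes fixed designs and sampling from a known density.

Write $R(\mathbf t)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2$ for the minimax risk of a design $\mathbf t$. Its infima over fixed and over sequential designs are $R_n^{\rm fix}$ and $R_n^{\rm seq}$. For $0<\tau<1$, let $R_n^{\rm unk}$ be the minimax risk when the $t_i$ are independent with density $q$, and the supremum is taken over $f\in\mathcal F$ and all densities with $\sup|q-1|\le\tau$.

Throughout, $N=n\ell^d$. Given exponents $a_j$, put

$$
(1.1)\qquad e_j(\ell)=\sigma_j\ell^jN^{-1/2}+\ell^sN^{-a_j},\qquad e(\ell)=\min\Big\{\ell^s,\ \min_{j\in\mathcal J}e_j(\ell)\Big\},
$$

$$
(1.2)\qquad \rho_n=n^{-s/d}+(1\wedge\sigma_{j_0}n^{-1/2})+\max_{n^{-1/d}\le\ell\le1}e(\ell).
$$

The first term of $e_j$ is the standard deviation that the continuous problem would give at scale $\ell$. The second has no continuous counterpart.

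Call the problem *critical* if some $j\in\mathcal J$, $j\ge1$, satisfies $da_j=s$, or satisfies both $2j=d$ and $\sigma_j>0$.

Constants $c,C$, and those in the two-sided bound $\approx$, depend only on $d$, $s$ and, where they occur, $M$, $\tau$ and $\epsilon$. They do not depend on $n$ or the $\sigma_j$.

THEOREM 1.2. *Let Assumption 1.1 hold. Statements* (a)–(c) *hold as written in the noncritical case. In the critical case their upper bounds are multiplied by $(\log n)^{2s+3}$.*

(a) *Every space-filling design has $R(\mathbf t)\approx\rho_n^2$, with $a_j=(s-j)/d$.*

(b) *$R_n^{\rm fix}\approx\rho_n^2$, with $a_j=s-j$.*

(c) *$R_n^{\rm seq}\approx\rho_n^2$, with $a_j=s-j+1/2$. The upper bound is attained by a randomized design that does not use the observations.*

(d) *Let $a_j=(s-j)/d$, and suppose $\sigma_j\ge n^{-(s-j)/d}$ for all $j\in\mathcal J$. Then for every $\tau\in(0,1)$ and $\epsilon>0$,*

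$$
cn^{-\epsilon}\rho_n^2\le R_n^{\rm unk}\le C(\log n)^C\rho_n^2 .
$$

## 2. Construction of designs and estimators

A function or functional on the unit cube is carried to a cube $Q$ of side $\ell$ by translation and dilation of the variable. We indicate this by a subscript $Q$. In this section "error" means root mean squared error, uniformly over $\mathcal F$.

LEMMA 2.1. *Let $j\in\mathcal J$, and let $\lambda$ be a linear functional that annihilates polynomials of degree less than $j$. Constants may depend on $\lambda$.*

(a) *Suppose $\lambda$ is integration against a bounded function, $n$ is large, and every point of the unit cube is within $Mn^{-1/d}$ of a design point. Then $\lambda_Q(f)$ can be estimated with error at most*
$$C\big(\sigma_j\ell^jN^{-1/2}+\ell^sN^{-(s-j)/d}\big).$$

(b) *Suppose $\lambda$ is a finite combination of point evaluations. For every $m$ above some constant $m_0$ there is a fixed design of at most $m$ points, on a bounded number of segments in $Q$, from which $\lambda_Q(f)$ can be estimated with error at most*
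$$C\big(\sigma_j\ell^jm^{-1/2}+\ell^sm^{-a}\big),\qquad a=s-j.$$
*A randomized design on the same segments gives $a=s-j+1/2$.*

PROOF. (a) Poincaré's inequality gives $|\lambda(f)|\le C\|D^jf\|_{L_1}$. By the Hahn–Banach theorem there is a bounded vector function $k$ with

$$
(2.1)\qquad \lambda_Q(f)=\ell^{j-d}\int_Qk_Q\cdot D^jf .
$$

Partition the unit cube into cells of side $h\approx n^{-1/d}$, with $hn^{1/d}$ large. Copy into each cell a fixed set of interior nodes that is unisolvent for polynomials of degree $r$, and move each node to a nearest design point. The moves are small relative to $h$, so the Lagrange polynomials remain uniformly bounded.

Interpolation of the $y_{ij}$ then gives a piecewise polynomial $\tilde g$ with $|E\tilde g-D^jf|\le Ch^{s-j}$. Its pointwise variance is at most $C\sigma_j^2$, and it is independent from cell to cell. Substituted in (2.1), it has bias at most $C\ell^jh^{s-j}$ and variance at most $C\sigma_j^2\ell^{2j-d}h^d$.

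(b) For $j=0$, repeat observations at the evaluation points. For $j\ge1$, apply Taylor's formula with integral remainder about one of those points. The polynomial part is annihilated, so $\lambda_Q(f)$ is a sum of boundedly many terms

$$
\ell^j\int_0^1k(t)g(t)\,dt .
$$

Here $k$ is bounded, and $g$ is a component of $D^jf$ along a segment of length at most $\sqrt d\,\ell$.

Use piecewise polynomial interpolation on $m'\approx m$ equal subintervals to form $\tilde g$. Its bias is at most $C(\ell/m)^{s-j}$, and $\int k\tilde g$ has variance at most $C\sigma_j^2/m$. This proves the first claim.

For the second, take $m'$ more observations $y(U_i)$ of $g$ at independent uniform points, and use

$$
\int k\tilde g+\frac1{m'}\sum_ik(U_i)\,[y(U_i)-\tilde g(U_i)].
$$

This is unbiased given $\tilde g$, and its variance is at most $C[\sigma_j^2+(\ell/m)^{2(s-j)}]/m$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 1.2. We may assume $n$ is large. Let $\Pi$ be a projection onto polynomials of degree at most $r$ on the unit cube. In case (a) use orthogonal projection, and in cases (b) and (c) use interpolation at fixed nodes. Applying $\Pi$ on each dyadic cube of side $\ell$ gives a piecewise polynomial $\Pi_\ell f$ with $\sup|f-\Pi_\ell f|\le C\ell^s$.

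Call a dyadic $\ell\le1$ a *level* if $N\ge N_1$, a large constant. If $\ell_*$ is the smallest level, it suffices to estimate $\Pi_{\ell_*/2}f$, which is within $Cn^{-s/d}$ of $f$. We write this as an initial term plus a sum of details $\Pi_{\ell/2}f-\Pi_\ell f$.

On a cube $Q$ of side $\ell$, a detail has boundedly many coefficients in the rescaled monomials. Each is $O(\ell^s)$ and has the form $\lambda_Q(f)$, where $\lambda$ comes from a fixed finite list and annihilates polynomials of degree $r$. Lemma 2.1 therefore applies to it for every $j\in\mathcal J$.

The initial term is chosen as follows. In cases (b) and (c) it receives half of the points.

- If $0\in\mathcal J$ and $e_0(\ell)\le\rho_n$ at some level, let $\ell_0$ be the smallest such level. Start from $\Pi_{\ell_0/2}f$. Lemma 2.1 with $j=0$ estimates it with error at most $C\rho_n$.
- Otherwise start from $\Pi_1f$. Only its coefficients of degree at least $j_0$ matter. Estimating them by zero, or by Lemma 2.1 with $j=j_0$, gives error at most $C(1\wedge e_{j_0}(1))$. This is at most $C\rho_n$, because $n^{-a_{j_0}}\le e(1)$.

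At each remaining level, $e(\ell)$ equals $\ell^s$ or some $e_j(\ell)$ with $j\ge1$. It is thus within a factor 2 of one of boundedly many monomials in $\ell$, with exponents $s$, $j-d/2$ or $s-da_j$. In the noncritical case these exponents are nonzero. Since $e(\ell)\le\rho_n$, summing geometric series over the remaining levels gives

$$
(2.2)\qquad \sum_\ell\big(e(\ell)/\rho_n\big)^\theta\le C_\theta\quad\text{for each }\theta>0 .
$$

If $e(\ell)=\ell^s$, estimate the detail by zero. Otherwise use the order $j$ that attains the minimum in (1.1). In case (a) the detail then has pointwise error at most $Ce(\ell)$. Minkowski's inequality and (2.2) complete that case.

In cases (b) and (c), put $w_\ell=(e(\ell)/\rho_n)^{1/(2s+1)}$ and allot $m=\lfloor cw_\ell N\rfloor$ points to each coefficient. By (2.2), at most $n/2$ points are used if $c$ is small.

When $m\ge m_0$, Lemma 2.1(b) gives error at most $Cw_\ell^{-s-1/2}e(\ell)$. When $m<m_0$ we have $N\le C/w_\ell$, and the estimate zero satisfies the same bound because $\ell^s\le N^{a_j}e_j(\ell)$. Since

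$$
w_\ell^{-s-1/2}e(\ell)=\rho_n\big(e(\ell)/\rho_n\big)^{1/2},
$$

the errors sum to at most $C\rho_n$.

In the critical case there are $O(\log n)$ levels. Taking $w_\ell=1/\log n$ gives total error at most $C\rho_n(\log n)^{s+3/2}$.

For (d), let $n'=\lceil n/\log n\rceil$. If $M$ is large, then with probability at least $1-Cn^{-2s/d}$ every point is within $M(n')^{-1/d}$ of the design. This is the only property used in case (a). Use that estimator, with $n'$ for $n$, on this event, and use zero off it. Replacing $n$ by $n'$ increases (1.2) by at most a power of $\log n$. □

REMARK 2.2. Suppose the $t_i$ are independent with a *known* density $q$, and that $q$ and the $\sigma_j$ are bounded away from zero. As in [10], (2.1) has the unbiased estimator

$$
\ell^{j-d}n^{-1}\sum_{t_i\in Q}k_Q(t_i)\cdot y_{ij}/q(t_i).
$$

Its error is $O(\sigma_j\ell^jN^{-1/2})$. The argument for case (a) then gives the upper bound of case (c).

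## 3. Lower bounds for arbitrary designs

Let $0\le p\le r$ and $h\le\ell\le1$. Suppose a smooth $g$ satisfies $|D^jg|\le B\ell^{-j}$ for $j\le p$, and $|D^jg|\le B\ell^{-p}h^{p-j}$ for $p\le j\le r+1$. Interpolating between orders $r$ and $r+1$ gives

$$
(3.1)\qquad \|g\|_{C^s}\le CB\ell^{-p}h^{p-s}.
$$

Partition the unit cube into dyadic cubes $Q$ of side $\ell$, and let $Q^\circ$ be the concentric cube of side $\ell/2$. Fix a bounded function $\phi$ on the unit cube that equals 1 on $[1/4,3/4]^d$ and is orthogonal to polynomials of degree $r$. From now on $\lambda_Q(g)=\ell^{-d}\int_Qg\phi_Q$. Then

$$
(3.2)\qquad \|g\|^2\ge c\,\ell^d\sum_Q\lambda_Q(g)^2 .
$$

Call $Q$ *light* if it contains at most $2N$ design points. At least half of the cubes are light. With the convention $0/0=0$, put

$$
\mathcal I(g)=\sum_i\sum_{j\in\mathcal J}|D^jg(t_i)|^2/\sigma_j^2 .
$$

The next lemma is a version of the van Trees inequality [9], applied conditionally on the data.

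LEMMA 3.1. *Fix a sequential design $\mathbf t$ and $A>0$. For each $Q$ let $u_{Q1},\dots,u_{QK}$ be supported in $Q^\circ$, and suppose $\sum\theta_{Qk}u_{Qk}\in\mathcal F$ whenever all $|\theta_{Qk}|\le1$. Suppose that for each realization of the design and each light $Q$, the sum $g$ of some of the $u_{Qk}$ satisfies*

$$
\ell^{-d}\int g\ge cK^{1/2}A,\qquad \mathcal I(g)\le CK .
$$

*Then $R(\mathbf t)\ge c'A^2$.*

PROOF. Let $f=\sum\theta_{Qk}u_{Qk}$, where the $\theta_{Qk}$ are independent with density $\varpi(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$. The function $J=-(\log\varpi)''$ is positive and has prior mean $\pi^2$.

The sampling rule cancels from Bayes' formula. Thus the posterior lives on the affine subspace determined by the exact observations, if there are any. On that subspace its density $\mathfrak p$ is proportional to the prior density times the Gaussian likelihood of the other observations. It has compact support and a Lipschitz gradient.

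Let $Q$ be light, and let $v$ be the vector of zeros and ones that defines $g$. Since $\mathcal I(g)<\infty$, $v$ is parallel to the subspace. Integration by parts gives

$$
\int\big[\lambda_Q(f)-E(\lambda_Q(f)\mid\text{data})\big]\,\partial_v\mathfrak p=-\lambda_Q(g)
$$

and

$$
\int(\partial_v\log\mathfrak p)^2\,\mathfrak p=-\int(\partial_v^2\log\mathfrak p)\,\mathfrak p\le Z_Q:=CK+\sum_kE(J(\theta_{Qk})\mid\text{data}).
$$

By the Cauchy–Schwarz inequality, the posterior variance of $\lambda_Q(f)$ is at least $cKA^2/Z_Q$. Since $EZ_Q\le CK$, a second application gives

$$
E\operatorname{Var}(\lambda_Q(f)\mid\text{data})\ge cA^2P(Q\text{ is light})^2 .
$$

The average over $Q$ of these squared probabilities is at least $1/4$. Now use (3.2). □

We first dispose of the terms of (1.2) that are common to all sequential designs. Fix a smooth $\varphi$, supported in the interior of $[1/4,3/4]^d$, with $\int\varphi=1$.

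Take $\ell\approx n^{-1/d}$ with $2N<1$, so that light cubes are empty. Lemma 3.1 with the single function $c\ell^s\varphi_Q$ gives $R\ge cn^{-2s/d}$. Comparison of the two polynomials $\pm c(1\wedge\sigma_{j_0}n^{-1/2})x_1^{j_0}$ gives $R\ge c(1\wedge\sigma_{j_0}^2/n)$.

Next choose a dyadic $\ell\ge n^{-1/d}$ at which $A_0=e(\ell)$ is comparable to the maximum in (1.2). It remains to prove $R\ge cA_0^2$, with the extra factor $n^{-\epsilon}$ in case (d). We may assume $A_0\ge C_0n^{-s/d}$ with $C_0$ as large as we please. Since $A_0\le\ell^s$, this makes $N$ large.

If $A_0\le2\sigma_j\ell^jN^{-1/2}$ for all $j\in\mathcal J$, apply Lemma 3.1 to $cA_0\varphi_Q$. Otherwise let $p$ be the least order in $\mathcal J$ for which this fails. Then

$$
(3.3)\qquad A_0\le2\ell^sN^{-a_p},\qquad A_0\le2\sigma_j\ell^jN^{-1/2}\quad(j\in\mathcal J,\ j<p).
$$

We have $p\ge1$, because $\ell^sN^{-a_0}\le n^{-s/d}$. From here through Section 5 we assume (3.3).

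Call a function *flat* at a point if it agrees near that point with a polynomial of degree less than $p$. Suppose $g$ is supported in $Q^\circ$ for a light $Q$, is flat at every design point, and has $|D^jg|\le B\ell^{-j}$ for $j<p$. Then (3.3) gives

$$
(3.4)\qquad \mathcal I(g)\le CB^2/A_0^2 .
$$

To find such functions for an arbitrary design, we use translates of a box spline [3].

LEMMA 3.2. *For every $K\ge1$ there are smooth $v_1,\dots,v_K$, supported in $[1/4,3/4]^d$ and each with integral $1$, such that:*

(i) *at each point, all but at most $C_1$ of them are flat;*

(ii) *$\sum_k|D^jv_k|\le CK^{1+(j-p)_+}$ for $0\le j\le r+1$.*

*The constants do not depend on $K$.*

PROOF. Choose $d+p-1$ short vectors $b_i$, any $d$ of which are linearly independent. Let $S$ be the density of $x_0+\sum U_ib_i$, where $x_0$ is the center of the cube and the $U_i$ are independent and uniform on $[0,1]$. For an index set $I$, write $\partial_I=\prod_{i\in I}(b_i\cdot\nabla)$.

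For $j\le p$, the $\partial_I$ with $|I|=j$ span the homogeneous differential operators of order $j$. To see this, keep only $d+j-1$ of the vectors, so that the number of sets $I$ equals the dimension of that space. Let $\xi_I\ne0$ be orthogonal to the $d-1$ retained vectors outside $I$. The product $\prod_{i\in I'}b_i\cdot\xi_I$ is nonzero exactly when $I'=I$, which proves linear independence.

The operator $b_i\cdot\nabla$ takes the law of $U_ib_i$ to $\delta_0-\delta_{b_i}$. Hence $\partial_IS$ is a finite signed sum of translates of the law of $\sum_{i\notin I}U_ib_i$. This law has a bounded density if $|I|<p$, and lies in a hyperplane if $|I|=p$. Thus $D^jS$ is bounded for $j<p$, and $D^pS$ is supported in a finite union $H$ of hyperplanes.

Take a unit vector $b$ parallel to none of these hyperplanes, and put $\delta=c/K$ with $c$ small. Let $v_k$ be $S(\cdot-k\delta b)$ mollified at radius $\delta$. Then $v_k$ is flat at points more than $\delta$ from $H+k\delta b$. A given point is within $\delta$ of at most $C_1$ of these sets, so (i) holds.

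For $j<p$, (ii) follows from the boundedness of $D^jS$. For $j\ge p$, it follows from (i) and the bound $|D^jv_k|\le C\delta^{p-1-j}$. □

PROOF OF THE LOWER BOUNDS IN THEOREM 1.2(b) AND (c). Take $K=\lceil4C_1N\rceil$ and carry the $v_k$ to each cube $Q$. If $Q$ is light, at least half of the $v_{Qk}$ are flat at every design point. Let $g_Q$ be their sum, and put $A=cA_0$.

For a fixed design, use Lemma 3.1 with one function per cube: $AK^{-1}g_Q$ if $Q$ is light, and zero otherwise. By (3.1) with $h=\ell/K$, every combination with coefficients in $[-1,1]$ has norm at most $CA\ell^{-s}K^{s-p}$. By (3.3) with $a_p=s-p$, this is at most 1 for small $c$. In a light cube the function has mean at least $A/2$, and its information is bounded by (3.4). This proves (b).

For a sequential design, use all $K$ functions $u_{Qk}=AK^{-1/2}v_{Qk}$. The norms are now at most $CA\ell^{-s}K^{s-p+1/2}$, which is at most 1 by (3.3) with $a_p=s-p+1/2$. The sum $AK^{-1/2}g_Q$ has mean at least $K^{1/2}A/2$ and information at most $CK$. This proves (c). □

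## 4. Space-filling designs

When only a few points lie near one another, a function can be flattened at them by local corrections. For use in Section 5, the corrections must depend smoothly on the points even when the points coalesce.

LEMMA 4.1. *Let $u=A\varphi_Q$, $0<h\le\ell$, $K\ge1$ and $L=2K^2$. There are smooth functions $F_k(x;z_1,\dots,z_k)$, $0\le k\le K$, symmetric in the $z_i$, with $F_0=u$ and the following properties.*

(i) *For $k\ge1$, $F_k$ vanishes unless $x$ is within $Lh$ of the support of $u$ and of every $z_i$. Its derivatives of total order $m\ge0$ are bounded by $C_{m,K}A\ell^{-p}h^{p-m}$.*

(ii) *For $k<K$, the function*
$$x\mapsto F_k(x;z_1,\dots,z_k)+F_{k+1}(x;z_0,z_1,\dots,z_k)$$
*is flat at $z_0$.*

PROOF. Let $0\le\zeta\le1$ be smooth, supported in the unit ball and equal to 1 near 0. The map

$$
\Gamma_z(x)=x-(x-z)\,\zeta\big((x-z)/h\big)
$$

is constant near $z$. It moves only points within $h$ of $z$, and moves them by at most $h$.

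Given $z=(z_1,\dots,z_k)$, let $\Theta_0$ be the identity and set

$$
\Theta_i=\Gamma_{\Theta_{i-1}(z_i)}\circ\Theta_{i-1}.
$$

Then $\Theta=\Theta_k$ is constant near each $z_i$. Consequently

$$
\sum_{|\alpha|<p}D^\alpha u(\Theta(x))\,\frac{(x-\Theta(x))^\alpha}{\alpha!}
$$

is flat at each $z_i$. Let $u_z(x)$ be its average over all orderings of the points, with $u_\emptyset=u$. Define

$$
F_k(x;z)=\sum_{T\subseteq\{1,\dots,k\}}(-1)^{k-|T|}u_{z_T}(x).
$$

The function in (ii) equals $\sum_T(-1)^{k-|T|}u_{(z_0,z_T)}$, so it is flat at $z_0$.

As a function of $x/h$ and $z/h$, the quantity $(x-\Theta(x))/h$ is bounded together with all its derivatives. The integral form of the Taylor remainder, with $h\le\ell$, therefore gives the derivative bounds in (i) for $u_z-u$. They pass to $F_k$, $k\ge1$, because its coefficients sum to zero. Also $u_z$ vanishes at points more than $Kh$ from the support of $u$.

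Finally, compare the construction with the one in which $z_i$ is omitted. After step $i$ the two maps agree outside the ball of radius $2Kh$ about $z_i$. Suppose that before a later step they agree outside radius $\varrho$.

If the next point is outside that radius, both maps are composed with the same $\Gamma$. If it is inside, neither new $\Gamma$ moves the image of a point outside radius $\varrho+2Kh$, since no point has yet moved more than $(K-1)h$.

The final maps thus agree outside radius $Lh$. If $|x-z_i|>Lh$, the terms of $F_k(x;z)$ cancel in pairs. □

PROOF OF THE LOWER BOUND IN THEOREM 1.2(a). Apply the lemma with $A=cA_0$, $K=\lceil M\rceil$ and $2Lh=n^{-1/d}$. Put

$$
g_Q(x)=\sum_{T\subseteq\{1,\dots,n\},\ |T|\le K}F_{|T|}(x;t_T).
$$

A term that is not identically zero near $t_i$ has $|T\cup\{i\}|\le M$. Pairing $T\not\ni i$ with $T\cup\{i\}$ and using (ii) shows that $g_Q$ is flat at $t_i$.

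At most $2^K$ terms are nonzero near any point, so

$$
|D^j(g_Q-A\varphi_Q)|\le CA\ell^{-p}h^{p-j}.
$$

Since $N$ is large, $h/\ell$ is small. Hence $g_Q$ is supported in $Q^\circ$ and has mean at least $A/2$ on $Q$.

By (3.1), combinations of the $g_Q$ with coefficients in $[-1,1]$ have norm at most $CA\ell^{-s}N^{(s-p)/d}$. By (3.3) this is at most 1 for small $c$. Now apply (3.4) and Lemma 3.1 with one function per cube. □

## 5. Sampling from an unknown density

The function $g_Q$ of Section 4 depends on the design, so it cannot be used when $f$ must be chosen before the points are drawn. We imitate it by correlating small bumps in $f$ with small bumps in the design density.

We use the following facts about a Poisson process $X$ with finite intensity measure $\Lambda$; see Chapters 4, 12 and 19 of [12]. For a bounded symmetric function $F$ of $k$ variables, let $W_k(F)$ be its $k$-fold compensated Poisson integral, with $W_0(F)=F$.

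**(P1)** For $|t\chi|<1$, the likelihood ratio of the intensity $(1+t\chi)\Lambda$ is $\sum_kt^kW_k(\chi^{\otimes k})/k!$.

**(P2)** $EW_k(F)^2=k!\int F^2\,d\Lambda^k$. Adding a point $z$ to $X$ adds $kW_{k-1}(F(z,\cdot))$ to $W_k(F)$.

**(P3)** For $H\ge0$, $E\sum_{z\in X}H(z,X)=\int EH(z,X+\delta_z)\,\Lambda(dz)$.

**(P4)** If $\Lambda=\Lambda_0+\theta\mu$ and $H$ is bounded, then
$$\partial_\theta EH(X)=\int E[H(X+\delta_z)-H(X)]\,\mu(dz).$$

PROOF OF THE LOWER BOUND IN THEOREM 1.2(d). Uniform sampling is a sequential design, so the reduction to (3.3) applies. Fix $\delta\in(0,1)$ and an integer $K>1/\delta$. Constants may now depend on $\delta$, and we may take $n$ large. Put

$$
h=n^{-(1+\delta)/d},\qquad \eta=n^{-\delta/(K+1)},\qquad A=n^{-\delta(1+s)}A_0 .
$$

It suffices to prove $R_n^{\rm unk}\ge cA^2$, since $\delta$ is arbitrary. We may assume $A\ge n^{-s/d}$. By (3.3) and the hypothesis on the noise,

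$$
(5.1)\qquad A\ell^{-p}h^{p-s}\le2n^{-\delta},\qquad h^{s-j}\le\sigma_j\quad(j\in\mathcal J).
$$

Let $P(f,q)$ be the law of the data when the design is a Poisson process with intensity $\Lambda(dx)=2nq(x)\,dx$. For the moment $q$ need not integrate to 1. The score for a change of $f$ in direction $g$ is

$$
\mathcal S(g)=\sum_i\sum_{j\in\mathcal J}\sigma_j^{-2}\,\big(y_{ij}-D^jf(t_i)\big)\cdot D^jg(t_i).
$$

Given the design, it is centered normal with variance $\mathcal I(g)$. This remains true if $g$ depends on the design.

*Step 1: Separation of variables.* Fix $Q$, and let $F_k$ be given by Lemma 4.1. There is a countable family $(c_b,k_b,\psi_b,\chi_b)$ such that

$$
(5.2)\qquad \frac1{k!}F_k(x;z)=\sum_{b:\,k_b=k}c_b\,\psi_b(x)\prod_{i=1}^k\chi_b(z_i),\qquad1\le k\le K,
$$

with the following properties.

- Each $b$ is attached to a lattice cell of side $h$ near the support of $\varphi_Q$. The smooth functions $\psi_b$ and $\chi_b$ are supported within $Ch$ of that cell, and hence inside $Q$.
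- $|\chi_b|\le1$, and $|D^j\psi_b|\le h^{s-j}$ for $j\le r+1$.
- In each cell, $\sum|c_b|\le Cn^{-\delta}$.

To obtain the family, split $F_k$ by a smooth partition of unity in $x$ at scale $h$. By Lemma 4.1(i), each piece is supported in a box of side $O(h)$ in all its variables. Expand it in a real Fourier series on a larger box, and multiply each factor by a cutoff.

The Fourier coefficients are bounded by $A\ell^{-p}h^p$ times a rapidly decreasing function of the frequency $\nu$. Normalizing the factor in $x$ costs $Ch^{-s}(1+|\nu|)^{r+1}$, so (5.1) gives the bound on the coefficients. Finally, symmetrize in $z$, use the polarization identity

$$
\operatorname{Sym}(\chi_1\otimes\dots\otimes\chi_k)=\frac1{2^kk!}\sum_{\omega\in\{\pm1\}^k}\omega_1\cdots\omega_k\Big(\sum_i\omega_i\chi_i\Big)^{\otimes k},
$$

and renormalize.

*Step 2: Finite differences.* For given $f$, $q$ and $b$, put

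$$
H_b(t,t')=P\big(f+t\psi_b,\ q(1+t'\chi_b)\big).
$$

Its likelihood ratio is a product of a design factor and a Gaussian factor. By (P1),

$$
(5.3)\qquad \partial_t\partial_{t'}^{k}H_b(0,0)=\mathcal S(\psi_b)\,W_k(\chi_b^{\otimes k})\,P(f,q).
$$

Let $\bar q_b$ be the supremum of $q$ on the supports of $\psi_b$ and $\chi_b$. The pairs (point, observation) form a Poisson process. Since $nh^d\le1$ and $|D^j\psi_b|\le\sigma_j$, each derivative in $(t,t')$ of its intensity has total variation at most $C\bar q_b$.

A Poisson law is the convolution exponential of its intensity minus its total mass. Hence, for $|t|,|t'|\le1/2$, the derivatives of $H_b$ of order $m+1$ have total variation at most $C_m(1+\bar q_b)^{m+1}$.

Fix $m$ with $\eta^{m-K}\le n^{-3}$. Choose numbers $\gamma^k_{ii'}$, $0\le i,i'\le m$, such that $\sum\gamma^k_{ii'}H(i,i')=\partial_t\partial_{t'}^kH(0,0)$ for all polynomials $H$ of degree at most $m$. They sum to zero. Taylor's theorem gives, in total variation,

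$$
(5.4)\qquad \Big\|\eta^{-k-1}\sum_{i,i'}\gamma^k_{ii'}H_b(i\eta,i'\eta)-\partial_t\partial_{t'}^kH_b(0,0)\Big\|_{TV}\le Cn^{-3}(1+\bar q_b)^{m+1}.
$$

Let $\mu_Q$ be the signed measure that puts weight $c_b\eta^{-k_b-1}\gamma^{k_b}_{ii'}$ on the pair of functions $(i\eta\psi_b,\,i'\eta\chi_b)$, for every $b,i,i'$. It does not depend on $f$ or $q$, and it has total mass zero. The atoms attached to any one cell have total absolute weight at most $Cn^{-\delta}\eta^{-K-1}=C$.

*Step 3: The priors.* For $\theta=(\theta_Q)$ with $|\theta_Q|\le1$, let $\Xi$ be a Poisson process of pairs $(\psi,\chi)$ with intensity $\sum_Q(|\mu_Q|+\theta_Q\mu_Q)$. Put

$$
w=\sum_{(\psi,\chi)\in\Xi}\psi,\qquad f=A\sum_Q\theta_Q\varphi_Q+w,\qquad q=\prod_{(\psi,\chi)\in\Xi}(1+\chi),
$$

and let $\bar P_\theta=E\,P(f,q)$.

The number of pairs attached to a cell is Poisson with bounded mean. Therefore the supremum of $q$ over any ball of radius $O(h)$ has bounded moments of every order.

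There are $O(n^2)$ cells. With probability tending to 1, uniformly in $\theta$, none of them has more than $\log n$ pairs. On this *good event*,

$$
(5.5)\qquad |q-1|\le C\eta\log n,\qquad |D^jw|\le C(\eta\log n)h^{s-j}\quad(j\le r+1).
$$

Since also $A\ell^{-s}\to0$, we then have $f\in\mathcal F$, and $q/\int q$ is within $\tau$ of 1.

*Step 4: Comparison of the mixtures.* Differentiate $\bar P_\theta$ in $\theta_Q$. The explicit dependence of $f$ on $\theta_Q$ contributes $E[\mathcal S(A\varphi_Q)P(f,q)]$. The change in the law of $\Xi$ is given by (P4), and is evaluated by (5.2)–(5.4). The result is

$$
(5.6)\qquad \partial_{\theta_Q}\bar P_\theta=E[\mathcal S(G)P(f,q)]+O(n^{-1}),\qquad G(x)=\sum_{k=0}^K\frac1{k!}W_k(F_k(x;\cdot)),
$$

where the remainder is in total variation. The first term has total variation at most $(E\,\mathcal I(G))^{1/2}$.

By (P2), adding a design point at $z$ changes $G$ into

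$$
G_z(x)=\sum_{k<K}\frac1{k!}W_k\big(F_k(x;\cdot)+F_{k+1}(x;z,\cdot)\big)+\frac1{K!}W_K(F_K(x;\cdot)).
$$

By (P3), applied conditionally on $\Xi$,

$$
E\,\mathcal I(G)=\sum_{j\in\mathcal J}\sigma_j^{-2}\,E\int_Q|(D^jG_z)(z)|^2\,2nq(z)\,dz .
$$

For $j\ge p$, Lemma 4.1(ii) removes every term of $(D^jG_z)(z)$ except the last. By (5.1), the kernel of the last term is bounded by $C\sigma_j$, and each of its $K$ variables is confined to a ball of radius $Lh$. By (P2) and the moment bounds on $q$, these orders contribute at most

$$
Cn(nh^d)^K=Cn^{1-K\delta}.
$$

For $j<p$, all the kernels are bounded by $CA\ell^{-j}$, and their variables are confined in the same way. By (3.3), each such order contributes at most

$$
CNA^2\ell^{-2j}\sigma_j^{-2}\le CA^2/A_0^2 .
$$

Both bounds tend to zero. Integrating (5.6) shows that changing one $\theta_Q$ from $-1$ to $1$ changes $\bar P_\theta$ by $o(1)$ in total variation, uniformly in $Q$ and the other coordinates.

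*Step 5: Conclusion.* Let the $\theta_Q$ be independent random signs. Given an estimator for samples of size $n$, apply it to $n$ points chosen at random from the Poisson sample, and call the result $\hat f$. Put $\hat f=0$ if there are fewer than $n$ points. On the good event there are enough points with probability tending to 1, and the chosen ones are a sample from the admissible density $q/\int q$.

By Step 4, the sign of $\lambda_Q(\hat f)$ differs from $\theta_Q$ with probability at least $1/2-o(1)$. On the good event, (5.5) and $A\ge n^{-s/d}$ give

$$
\lambda_Q(f)=\theta_QA+o(A).
$$

There, by (3.2), the loss is at least $cA^2$ times the fraction of wrong signs. That fraction is at most 1, so discarding the events of probability $o(1)$ lowers its expectation by only $o(1)$. Hence $R_n^{\rm unk}\ge cA^2$. □

## 6. Application to the examples

It remains to evaluate (1.2). When the noise levels are fixed, constants may depend on them.

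PROPOSITION 6.1. *In Example 0.1, let $1\le p<s$ and $d\ne2p$. The minimax risk is of exact order*

$$
(6.1)\qquad n^{-2s/(2s+d-2\kappa)},
$$

*where:*

(a) *$\kappa=\min\{p,\ d/2,\ s-p\}$ for every space-filling design;*

(b) *$\kappa=\min\{p,\ d/2,\ d(s-p)\}$ for the best fixed design;*

(c) *$\kappa=\min\{p,\ d/2\}$ for the best sequential design, and for independent sampling from any fixed known density bounded away from zero.*

*The risk $R_n^{\rm unk}$ has the rate in* (a) *up to a factor $n^{o(1)}$. If $d=2p$, these statements hold up to powers of $\log n$.*

PROOF. The maximum in (1.2) is, up to constants and an added $n^{-s/d}$,

$$
\max_\ell\min\{\ell^s,\ \ell^pN^{-1/2}\}+\max_\ell\min\{N^{-1/2},\ \ell^sN^{-a_p}\}.
$$

The first term is $n^{-s/(2s+d-2p)}$ if $d>2p$, and is at most $n^{-1/2}$ otherwise. The second is $n^{-s/(2s+d-2da_p)}$ if $da_p<\min\{s,d/2\}$, and is at most $n^{-s/d}+n^{-1/2}$ otherwise. This gives (6.1) with $\kappa=\min\{p,d/2,da_p\}$.

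If $da_p=s$, run the upper bound proof with a slightly smaller $a_p$. This avoids the critical case and does not change $\kappa$. The statement for a known density follows from Remark 2.2. □

Thus for $d>2p$, a space-filling design attains the best rate exactly when $s\ge2p$, while some fixed design attains it exactly when $s\ge p+p/d$. For $d<2p$, the rate $n^{-1}$ found in [6] holds on space-filling designs exactly when $s\ge p+d/2$. On the best fixed design it holds exactly when $s\ge p+1/2$, a condition free of the dimension.

PROPOSITION 6.2. *In Example 0.2 with exact data, the minimax root mean squared errors of a space-filling design, the best fixed design and the best sequential design are of exact orders*

$$
n^{-(s-p)/d},\qquad n^{-\min\{s-p,\ s/d\}},\qquad n^{-\min\{s-p+1/2,\ s/d\}},
$$

*respectively. If the two entries of a minimum are equal, that statement holds up to a power of $\log n$.*

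PROOF. Here $e(\ell)=\ell^sN^{-a_p}$ is monotone in $\ell$, so $\rho_n\approx n^{-s/d}+n^{-a_p}$. □

With exact derivatives and no function values, space-filling designs therefore lose a power of $n$ for every $s>p$ and every $d\ge2$.

A method of regularization estimator whose penalty and weights do not involve the true design density is a function of the data alone. Theorem 1.2(d) applies to it however its tuning parameters are chosen. In Example 0.1 with $s-p<\min\{p,d/2\}$, no such estimator can attain the rate of the continuous problem uniformly over nearly uniform densities.

We have not determined the logarithms in the critical cases, the factor $n^{o(1)}$ in Theorem 1.2(d), or the rate when the unknown density has a prescribed positive smoothness.

## REFERENCES

[1] ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

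[2] BAKHVALOV, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* **31** (2015) 502–516.

[3] DE BOOR, C., HÖLLIG, K. and RIEMENSCHNEIDER, S. (1993). *Box Splines*. Springer, New York.

[4] BROGAT-MOTTE, L., BONA-PELLISSIER, J., MEANTI, G. and ROSASCO, L. (2026). Fast learning rates for physics-informed kernel methods. arXiv:2609.18901.

[5] BROWN, L. D. and LOW, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

[6] COX, D. D. (1988). Approximation of method of regularization estimators. *Ann. Statist.* **16** 694–712.

[7] DAI, X. (2022). Nonparametric estimation via partial derivatives. arXiv:2209.07672.

[8] DEVORE, R., NOWAK, R. D., PARHI, R., PETROVA, G. and SIEGEL, J. W. (2025). Optimal recovery meets minimax estimation. Preprint.

[9] GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

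[10] HALL, P. and YATCHEW, A. (2007). Nonparametric estimation when data on derivatives are available. *Ann. Statist.* **35** 300–323.

[11] HEINRICH, S. and SINDAMBIWE, E. (1999). Monte Carlo complexity of parametric integration. *J. Complexity* **15** 317–341.

[12] LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press.

[13] MORRIS, M. D., MITCHELL, T. J. and YLVISAKER, D. (1993). Bayesian design and analysis of computer experiments: Use of derivatives in surface prediction. *Technometrics* **35** 243–255.

[14] REISS, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

[15] ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16** 285–319.

[16] ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

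[17] STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.
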